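# Positive interpolation and exact moment recovery in several variables: cones of linear dimension with polynomial-size semidefinite descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $\epsilon>0$ and all $n,d\ge1$, we construct a cone of non-negative polynomials on $\mathbb R^d$ of dimension at most $(2+\epsilon)nd+2n+2$, described by one semidefinite matrix of order polynomial in $n$ and $d$. In this cone, every problem with at most $n+1$ interpolation constraints and positive data is strictly feasible, wherever the nodes lie. Dually, the same number of exact moments determines every non-negative measure with at most $n$ atoms through a semidefinite program of polynomial size, with no separation assumption. The constant $2$ cannot be lowered. The construction uses generic coefficients, which may be random integers of polynomial length. With that choice, measures with rational atoms and masses are recovered in polynomial time. Matrix data and constraints on the derivatives are also treated.

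**Keywords:** convex optimization, non-negative polynomials, interpolation constraints, sums of squares, moment problems.

## 1 Introduction

The cone of non-negative univariate polynomials of degree $2n$ combines three useful features. It has only $2n+1$ dimensions. It is described by one small semidefinite matrix [18]. Finally, as Hachez and Nesterov observed [9, Section 4.1], any $n+1$ interpolation constraints with positive values are strictly feasible. Their exact relaxations and complexity bounds rest on this independence from the data. In dual terms, $2n+1$ moments single out every $n$-atomic non-negative measure among all non-negative measures.

In $d$ variables, these features are hard to obtain together. The polynomials of degree $2n$ form a space of dimension $\binom{2n+d}{d}$. Tensor-product systems, used for super-resolution without separation [13], have a size exponential in $d$. Even for unsigned interpolation, spaces spanned by monomials need a dimension of order $n\log^{d-1}n$ when $d$ is fixed [20].

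The closest earlier construction is the neighborly embedding of Kalai and Wigderson [11], see also [16]. It has dimension $O(n^2d)$. General position arguments give $O(nd)$ functions that distinguish $n$-atomic measures from one another [1, 6], but these works provide neither a convex certificate nor an efficient decoder. The method of [8] recovers a measure from $(d+1)n$ samples, but needs further samples when projections of the atoms collide.

In this article, we show that the three features are compatible in every dimension. For each integer $1\le s\le d$, we build a cone with data-independent strict feasibility such that

$$\text{dimension}\ \le\ 2n\big(d+\lceil d/s\rceil\big)+2,\qquad \text{matrix order}\ =\ O\big((2n+1)^s n^8d^{17}\big).$$

When $d$ is a power of two, any space of continuous functions with this feasibility property has dimension at least $2nd-O(d\log(n+1))$. For large $n$ and such $d$, a polynomial-size semidefinite description therefore costs an arbitrarily small fraction of the dimension. We are not aware of an earlier system of $O(nd)$ polynomial moments with a polynomial-size convex recovery program valid for all $n$-atomic non-negative measures.

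Our cone consists of sums of squares and need not contain every non-negative polynomial in its span. The exponents above are not optimized, and no explicit noise bound is claimed.

The idea is as follows. Moments of the coordinates confine a measure to a grid of $n^d$ points. After each group of $s$ coordinates, we insert one generic polynomial of the coordinates seen so far. Its moments cut the list of candidates back to $n(d+1)$ points. The main step is to show that one fixed semidefinite constraint carries out this pruning for every grid.

Several ingredients come from elsewhere. The use of $O(d)$ nonlinear inner functions recalls Kolmogorov's superposition theorem [12]. Pruning lists of prefixes is familiar from list recovery in discrete compressed sensing [19]. The multiplication rule for kernels of moment matrices is standard [14], and related simulations of algebraic reasoning by sums of squares appear in [3].

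Section 2 defines the cone. Section 3 states the main theorem and the lower bound, and Section 4 proves the theorem. Sections 5 and 6 deal with matrix data and derivatives. The general position argument is in the Appendix.

**Notation.** Polynomials are real, in the variables $x=(x_1,\dots,x_d)$. For linear spaces $A$ and $B$ of polynomials, $AB$ is the span of all products, and $A^2=AA$. A measure is identified with the functional that it induces, and $\delta_z$ is the unit mass at $z$. An *$n$-atomic measure* is a non-negative combination of at most $n$ unit masses. The interior of a cone is taken in its linear span.

## 2 Non-negative polynomials

### 2.1 Sums of squares

Let $\pi$ be a column of $N$ polynomials spanning a space $U$ with $1\in U$. As in [18], set

$$\Sigma(U)=\{\langle Y\pi,\pi\rangle: Y\succeq0\}\subseteq U^2,\qquad \omega=\langle\pi,\pi\rangle .$$

The interior of this closed cone is obtained by taking $Y\succ0$. It contains $\omega$, and its elements are positive on $\mathbb R^d$.

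The dual cone $\Sigma(U)^\star$ consists of the functionals $L$ on $U^2$ whose moment matrix $H(L)=[L(\pi_a\pi_b)]_{a,b}$ is positive semidefinite. Since $L(\omega)=\operatorname{Trace}H(L)$, the sets $\{L\in\Sigma(U)^\star: L(\omega)\le C\}$ are compact.

Let $W$ be a subspace with $\omega\in W\subseteq U^2$, and let $\mathcal K=W\cap\Sigma(U)$. Because $W$ meets the interior of $\Sigma(U)$, standard convex duality gives

$$\operatorname{int}\mathcal K=W\cap\operatorname{int}\Sigma(U),\qquad \mathcal K^\star=\{L|_W: L\in\Sigma(U)^\star\}.\tag{1}$$

Both cones are thus described by one semidefinite matrix of order $N$. The identity $p=\langle Y\pi,\pi\rangle$ amounts to at most $N^2$ linear equations, which can be imposed by sampling [17].

**Proposition 2.1.** *Let $L\in\Sigma(U)^\star$ and $\mathcal N=\{u\in U:L(u^2)=0\}$. Then $\mathcal N$ is a linear space, and $L(uv)=0$ for all $u\in\mathcal N$ and $v\in U$. Moreover, for any polynomial $v$,*

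$$u\in\mathcal N,\quad uv\in U,\quad uv^2\in U\quad\Longrightarrow\quad uv\in\mathcal N.\tag{2}$$

*Proof.* The set $\mathcal N$ is the kernel of the positive semidefinite form $(u,v)\mapsto L(uv)$. Under the hypotheses of (2), $L((uv)^2)=L(u\cdot uv^2)=0$. □

### 2.2 Inner polynomials and weights

Fix integers $n,d\ge1$ and $1\le s\le d$, and put

$$m=\lceil d/s\rceil,\qquad d_i=\min\{is,d\}\quad(0\le i\le m),\qquad R=n(d+1).$$

The $i$th *group* consists of the variables $x_j$ with $d_{i-1}<j\le d_i$. Let $E_0=\mathbb R$. For $i\ge1$, let $E_i$ be the span of the polynomials

$$(x_1+tx_2+\dots+t^{d_i-1}x_{d_i})^a,\qquad t=1,\dots,Rd,\quad a=0,\dots,R.\tag{3}$$

**Proposition 2.2.** *The space $E_i$ interpolates arbitrary values on any set of at most $R+1$ points of $\mathbb R^{d_i}$. The same holds over $\mathbb C$.*

*Proof.* Write $\lambda_t$ for the linear form in (3), and fix one point $z$ of the set. Each other point $z'$ satisfies $\lambda_t(z')=\lambda_t(z)$ for at most $d-1$ values of $t$. Some $t\le Rd$ avoids all these values. Then $\prod_{z'\ne z}(\lambda_t-\lambda_t(z'))$ is a combination of the polynomials (3) that vanishes at every point of the set except $z$. □

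Choose polynomials $\psi_i\in E_i$ for $1\le i\le m$, and $\chi_j\in E_m$ for $1\le j\le d+m$. Let $\theta$ be the vector of all their coefficients with respect to (3). Define

$$(\phi_1,\dots,\phi_{d+m})=(x_1,\dots,x_d,\psi_1,\dots,\psi_m),\qquad w_j=1+\chi_j^2 .$$

**Assumption 2.1** (General position).

1. For each $1\le i\le m$, if each of $x_1,\dots,x_{d_i},\psi_i$ takes at most $n$ values on a set $Z\subseteq\mathbb R^{d_i}$, then $|Z|\le R$.
2. If $Z\subseteq\mathbb R^d$ and $|Z|\le R$, then the only solution $\gamma\in\mathbb R^Z$ of

$$\sum_{z\in Z:\ \phi_j(z)=t}\gamma_z\,w_j(z)=0\qquad(1\le j\le d+m,\ t\in\mathbb R)\tag{4}$$

is $\gamma=0$.

This assumption concerns only $\theta$, which is chosen once, before any data are seen. By Proposition A.2, it holds whenever the entries of $\theta$ are algebraically independent. It also holds with high probability for random integers of polynomial length.

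### 2.3 The cone

Let $V_0=\mathbb R$. For $1\le i\le m$, let $V_i$ be spanned by $V_{i-1}$, by $E_i$, and by

$$x_j^a\quad(j\le d_i),\qquad \psi_i^a,\qquad 0\le a\le n.$$

In the last space $V=V_m$, we also include $\chi_j\phi_j^a$ for $1\le j\le d+m$ and $0\le a\le n$.

Powers are obtained by repeated multiplication, so these spaces have the following property.

> **(S)** The space $V_i$ is spanned by a list that begins with $1,x_1,\dots,x_{d_i}$, and in which each later entry is the product of two linear combinations of earlier entries.

Let $\mathcal M$ be the span of the monomials that involve variables from a single group, each with exponent at most $2n$. Set

$$U=\mathcal M V^4,$$

and let $\pi$ list the products of the spanning elements. The spaces $V$ and $\mathcal M$ are spanned by $O(n^2d^4)$ and $m(2n+1)^s$ elements, respectively. Hence

$$N=O\big((2n+1)^sn^8d^{17}\big),\tag{5}$$

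with an absolute implied constant.

Finally, let $W$ be the span of

$$w_j\phi_j^a\quad(1\le j\le d+m,\ 0\le a\le 2n-1),\qquad \sum_{j=1}^{d+m}w_j\phi_j^{2n},\qquad \omega,\tag{6}$$

and let $\mathcal K=W\cap\Sigma(U)$. The polynomials (6) have degree $O(n^2d)$. All of them, except possibly $\omega$, belong to $V^2$.

## 3 The optimization problem

Given distinct nodes $\xi_1,\dots,\xi_k\in\mathbb R^d$, a vector $b\in\mathbb R^k$ and a functional $c$ on $W$, consider the primal and dual problems

$$\begin{array}{ll}\min&\langle c,p\rangle\\ \text{s.t.}&p(\xi_i)=b_i,\quad i=1,\dots,k,\\ &p\in\mathcal K,\end{array}\qquad\qquad\begin{array}{ll}\max&\langle b,y\rangle\\ \text{s.t.}&c-\sum_{i}y_i\delta_{\xi_i}\in\mathcal K^\star.\end{array}\tag{7}$$

We also consider the recovery of a measure $\sigma$ from its moments against (6). The semidefinite relaxation of this problem is

$$\text{find } L\quad\text{such that}\quad H(L)\succeq0,\qquad L(p)=\int p\,d\sigma\quad(p\in W).\tag{8}$$

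**Theorem 3.1.** *Let Assumption 2.1 hold. The cone $\mathcal K$ has dimension at most $2n(d+\lceil d/s\rceil)+2$ and is described by a semidefinite matrix of order (5). It has the following properties.*

**(a) Strict feasibility.** *For all $k\le n+1$, all distinct nodes and all $b$ with positive entries, some $p\in\operatorname{int}\mathcal K$ satisfies $p(\xi_i)=b_i$ for every $i$.*

**(b) Exactness.** *For every $n$-atomic measure $\sigma$, every solution $L$ of (8) agrees with $\sigma$ on $V^2$. The atoms of $\sigma$ are exactly the common real zeros of $\{v\in V:L(v^2)=0\}$. No other non-negative Borel measure has the same moments on $W$.*

**(c) Decoding.** *The atoms and masses of an $n$-atomic measure $\sigma$ can be computed from its exact moments with $n^s\operatorname{poly}(n,d)$ arithmetic operations and comparisons, together with the roots of $d+m$ univariate polynomials of degree at most $n$. If $\theta$, the atoms and the masses are rational, the total bit cost is $n^s$ times a polynomial in $n$, $d$ and their bit lengths.*

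The choice $s=\min\{d,\lceil2/\epsilon\rceil\}$ gives the bounds announced in the abstract.

*Remark.* Suppose that $c\in\operatorname{int}\mathcal K^\star$, for instance $\langle c,p\rangle=\int_{[0,1]^d}p$. Then $y=0$ is strictly feasible for the dual. Under the hypotheses of (a), both problems (7) thus have optimal solutions and the same value.

The dimension cannot be much smaller, even if tractability is abandoned. Let $\alpha(n)$ be the number of ones in the binary expansion of $n$. We use the following theorem of Chisholm [7]: if $d$ is a power of two and a continuous map $\mathbb R^d\to\mathbb R^D$ sends any $r$ distinct points to linearly independent vectors, then $D\ge d(r-\alpha(r))+\alpha(r)$.

**Proposition 3.2.** *Let $\widetilde W$ be a finite-dimensional space of continuous functions on $\mathbb R^d$. Assume that all positive data on at most $n+1$ nodes are interpolated by non-negative elements of $\widetilde W$. Then $\dim\widetilde W\ge n(d+1)$. If $d$ is a power of two, then*

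$$\dim\widetilde W\ \ge\ 2nd-(d-1)\alpha(n)+1.$$

*Proof.* Suppose that a non-trivial combination $\sum\gamma_z\delta_z$ of at most $2n+1$ evaluations vanishes on $\widetilde W$. After a change of sign, at most $n$ coefficients are negative and at least one is positive. Take $p\ge0$ equal to $1$ at one point with a positive coefficient, and equal to $\eta>0$ at the points with negative coefficients. For small $\eta$, we get $\sum\gamma_zp(z)>0$, a contradiction.

Any $2n+1$ evaluations are therefore independent, and Chisholm's theorem gives the second bound.

The first bound follows by the argument of [5]. The measures with one atom of positive mass in each of $n$ disjoint open balls form an open subset of $\mathbb R^{n(d+1)}$. The moment map is continuous and injective on this set, so invariance of domain applies. □

## 4 Solving the interpolation and moment problems

Assumption 2.1 is in force throughout this section. The size bounds of Theorem 3.1 follow from (5) and (6). We prove (b), then (a), then (c).

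### 4.1 Preliminary result

For each $1\le j\le d+m$, let $T_j\subseteq\mathbb R$ be a set of $n$ elements, and put

$$q_j=\prod_{t\in T_j}(\phi_j-t)\in V.\tag{9}$$

Let $Z$ be the set of common real zeros of these polynomials. It can be built one group at a time. Starting from the one-point set $Z_0=\mathbb R^0$, define

$$C_i=Z_{i-1}\times\prod_{d_{i-1}<j\le d_i}T_j,\qquad Z_i=\{y\in C_i: q_{d+i}(y)=0\}.\tag{10}$$

Then $Z_m=Z$, and $|Z_i|\le R$ by the first part of Assumption 2.1. The next result shows that the constraint $H(L)\succeq0$ reproduces this recursion, although $U$ does not depend on the sets $T_j$.

**Proposition 4.1.** *Assume that $Z\neq\emptyset$. Let $L\in\Sigma(U)^\star$ satisfy $L(q_j^2)=0$ for all $j$. Then $L$ agrees on $V^2$ with a non-negative measure supported on $Z$.*

*Proof.* Let $\mathcal N$ be as in Proposition 2.1, so that $q_j\in\mathcal N$ for all $j$. We prove by induction on $i$ that

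$$v\in V_i^2,\quad v|_{Z_i}=0\qquad\Longrightarrow\qquad v\in\mathcal N.\tag{11}$$

The case $i=0$ is trivial. Let $i\ge1$.

By Proposition 2.2, there are Lagrange polynomials $l_z\in E_{i-1}$ for the points $z\in Z_{i-1}$. After replacing one of them by $1$ minus the sum of the others, we have $\sum_zl_z=1$ identically.

Let $f_t$ be the tensor-product Lagrange polynomials of the grid $\prod_{d_{i-1}<j\le d_i}T_j$. They also sum to $1$, and $f_t,f_t^2\in\mathcal M$. For $y=(z,t)\in C_i$, put $g_y=l_zf_t$. Then

$$g_y\in\mathcal MV,\qquad g_y^2\in\mathcal MV^2,\qquad\sum_{y\in C_i}g_y=1.$$

Call $v\in V_i^2$ *localized* if $g_y\,(v-v(y))\in\mathcal N$ for every $y\in C_i$. The localized polynomials form a linear space that contains the constants.

*Step 1: the variables $x_1,\dots,x_{d_i}$ are localized.* Let $y=(z,t)$.

If $j\le d_{i-1}$, the polynomial $u=l_z\,(x_j-y_j)$ belongs to $V_{i-1}^2$ and vanishes on $Z_{i-1}$. By induction, $u\in\mathcal N$. Since $uf_t$ and $uf_t^2$ lie in $\mathcal MV^2\subseteq U$, rule (2) gives $g_y\,(x_j-y_j)\in\mathcal N$.

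If $x_j$ belongs to the $i$th group, then $f_t\,(x_j-y_j)=q_jf$, where $f$ is a polynomial in the other variables of the group, of degree less than $n$ in each. Apply (2) with $u=q_j$ and $v=l_zf$. Both $uv$ and $uv^2$ lie in $\mathcal MV^3$, so again $g_y\,(x_j-y_j)\in\mathcal N$.

*Step 2: all of $V_i^2$ is localized.* Let $v,v'\in V_i$ be localized. We have

$$g_y\big(vv'-v(y)v'(y)\big)=\big[g_y(v-v(y))\big]v'+v(y)\,g_y\big(v'-v'(y)\big).$$

The last term is in $\mathcal N$. The bracket lies in $\mathcal N\cap\mathcal MV^2$, and its products with $v'$ and $v'^2$ lie in $\mathcal MV^4=U$. By (2), $vv'$ is localized.

Going through the list in (S), we find that every element of $V_i$ is localized. One more multiplication gives the claim for $V_i^2$.

*Step 3: $g_y\in\mathcal N$ for $y\in C_i\setminus Z_i$.* The polynomials $q_{d+i}\,g_y$ and $q_{d+i}\,g_y^2$ lie in $\mathcal MV^3$, so (2) gives $q_{d+i}\,g_y\in\mathcal N$. Since $q_{d+i}\in V_i$ is localized, we obtain $q_{d+i}(y)\,g_y\in\mathcal N$. The number $q_{d+i}(y)$ is not zero.

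*Step 4: conclusion.* If $v\in V_i^2$ vanishes on $Z_i$, then

$$v=\sum_{y\in C_i}g_y\,(v-v(y))+\sum_{y\in C_i\setminus Z_i}v(y)\,g_y\ \in\ \mathcal N.$$

This proves (11).

Now take Lagrange polynomials $l_z\in E_m$ for the points of $Z$. For $v\in V^2$, the polynomial $v-\sum_zv(z)l_z^2$ lies in $V^2$ and vanishes on $Z$. It therefore belongs to $\mathcal N$. As $1\in U$, the functional $L$ vanishes on $\mathcal N$. Hence

$$L(v)=\sum_{z\in Z}L(l_z^2)\,v(z),\qquad L(l_z^2)\ge0.\qquad\square$$

*Remark.* The proof remains valid if $V=V_m$ is enlarged, provided that (S) still holds and $U=\mathcal MV^4$. We use this in Section 6.

### 4.2 Exactness of the relaxation

*Proof of Theorem 3.1(b).* Let $S$ be a non-empty set of at most $n$ points that supports $\sigma$. Choose sets $T_j\supseteq\phi_j(S)$ of exactly $n$ elements, so that $S\subseteq Z$.

Each $q_j^2$ is a monic polynomial of degree $2n$ in $\phi_j$. Therefore

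$$F=\sum_jw_jq_j^2=\sum_j\big(q_j^2+(\chi_jq_j)^2\big)$$

belongs to $W$. It vanishes on $S$, so $L(F)=0$. Since $q_j$ and $\chi_jq_j$ lie in $U$, we get $L(q_j^2)=0$ for all $j$. By Proposition 4.1, $L$ agrees on $V^2$ with a measure $\mu$ on $Z$.

The signed measure $\mu-\sigma=\sum_{z\in Z}\gamma_z\delta_z$ annihilates $W\cap V^2$. This space contains $w_jf(\phi_j)$ for every univariate $f$ of degree less than $n$. Taking for $f$ the Lagrange polynomials of $T_j$ gives the equations (4). The second part of Assumption 2.1 yields $\mu=\sigma$.

Consequently, a polynomial $v\in V$ satisfies $L(v^2)=0$ exactly when it vanishes at the atoms. By Proposition 2.2, these polynomials have no other common zero.

Finally, let $\nu\ge0$ be a measure with the same moments as $\sigma$ on $W$. It integrates $\omega$, hence all of $U^2$, and so it solves (8). It is thus supported on the atoms of $\sigma$. Interpolation in $V$ shows that the masses coincide. □

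### 4.3 Strict feasibility

*Proof of Theorem 3.1(a).* The set

$$B=\{(p(\xi_1),\dots,p(\xi_k)):p\in\operatorname{int}\mathcal K\}$$

is non-empty, convex and invariant under positive scaling. Suppose that $b\notin B$. Separation gives a vector $y\ne0$ with

$$\langle y,b\rangle\le0\le\langle y,b'\rangle\qquad(b'\in B).$$

Since $b$ is positive, some entry of $y$ is negative, say $y_1<0$.

The functional $\sum y_i\delta_{\xi_i}$ belongs to $\mathcal K^\star$. By (1), it agrees on $W$ with some $L'\in\Sigma(U)^\star$. Put

$$\sigma=\sum_{y_i>0}y_i\delta_{\xi_i},\qquad L=L'+\sum_{y_i<0}|y_i|\,\delta_{\xi_i}.$$

Then $\sigma$ has at most $k-1\le n$ atoms, and $L$ solves (8). Take $l\in E_m$ equal to $1$ at $\xi_1$ and to $0$ at the other nodes. Part (b) gives $L(l^2)=\sigma(l^2)=0$, whereas $L(l^2)\ge|y_1|>0$. This is a contradiction. □

### 4.4 Complexity

*Proof of Theorem 3.1(c).* The algorithm has three stages.

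1. For each $j$, the numbers $\int w_j\phi_j^a\,d\sigma$ with $0\le a<2n$ are the moments of the image of $w_j\sigma$ under $\phi_j$. This is an $n$-atomic measure on the line. Prony's method finds its support $T_j$ and its masses by linear algebra and one root computation. Since $w_j>0$, the set $T_j$ is exactly the image of the support of $\sigma$.
2. Run the recursion (10) with these sets, which now have at most $n$ elements. Each of the $m$ steps examines at most $Rn^s$ candidates and keeps at most $R$. The final set $Z$ contains the support of $\sigma$.
3. Solve the system (4) on $Z$, with the masses from the first stage as right-hand sides. The masses of $\sigma$ form a solution, and it is unique by Assumption 2.1.

This gives the operation count. In the rational case, all roots are rational and can be found in polynomial time [15]. Each coordinate of a candidate is a coordinate of an atom, and all polynomials involved have degree $O(n^2d)$. All evaluations and linear systems therefore have polynomial bit length. □

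*Remark.* The relaxation is stable in a qualitative sense, uniformly over colliding atoms. Restrict the atoms to $[-1,1]^d$ and the masses to $[0,1]$, and fix norms on the duals of $W$ and $V^2$. The pairs $(\sigma,L)$ with $L\in\Sigma(U)^\star$ and $\|L-\sigma\|_W\le1$ are parametrized by a compact semialgebraic set, because $\omega\in W$. On this set, part (b) and the Łojasiewicz inequality [4, Section 2.6] give

$$\|L-\sigma\|_{V^2}\le C\,\|L-\sigma\|_W^{\kappa}$$

for some $C,\kappa>0$. We do not estimate these constants.

## 5 Matrix polynomials

The same space handles positive definite data of any order $q$.

**Theorem 5.1.** *Let Assumption 2.1 hold and let $k\le n+1$. For all distinct nodes $\xi_i$ and all positive definite symmetric matrices $B_i$ of order $q$, there is a matrix polynomial $P$ with entries in $W$ such that $P(\xi_i)=B_i$ and*

$$P=(\pi\otimes I_q)^T\,Y\,(\pi\otimes I_q),\qquad Y\succ0.$$

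*Proof.* Choose $\eta>0$ so small that all the matrices

$$B_i'=B_i-\frac{\eta}{1+k\eta}\sum_jB_j$$

are positive definite. By Theorem 3.1(a), there are polynomials $p_i=\langle Y_i\pi,\pi\rangle\in W$, with $Y_i\succ0$, that take the value $1+\eta$ at $\xi_i$ and $\eta$ at the other nodes. Then $P=\sum_ip_iB_i'$ satisfies

$$P(\xi_j)=B_j'+\eta\sum_iB_i'=B_j,$$

and we can take $Y=\sum_iY_i\otimes B_i'$. □

## 6 Interpolation conditions on the derivatives

For constraints on the derivatives, no feasibility guarantee is given in [9, Section 6]. We provide one in every dimension, given a bound on the order of the derivatives. Consider systems

$$\partial^\beta p(\xi_i)=b_{i,\beta},\qquad(i,\beta)\in J,\tag{12}$$

where $\xi_1,\dots,\xi_k$ are distinct, $|J|\le Q$, and every multi-index satisfies $|\beta|<2r$. The derivatives prescribed at a node need not be consecutive.

Take $n=k$ and $s=1$ in Section 2, so that $m=d$ and $R=k(d+1)$, and let Assumption 2.1 hold. Let $P_1,\dots,P_d$ be the first $d$ primes, used here as in sparse interpolation [2]. Set

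$$\lambda_t=\sum_{j=1}^dP_j^{\,t}x_j,\qquad E'=\operatorname{span}\{\lambda_t^a:\ 1\le t\le Q+Rd,\ 0\le a<2rR\}.$$

**Proposition 6.1.** *There is a subspace $G\subseteq E'$ of dimension at most $Q+R+kd$ with the following property. Take any grid with $k$ values per coordinate and any set $Z$ of at most $R$ of its points. Then any family of at most $Q+R$ distinct functionals $p\mapsto\partial^\beta p(z)$, with $z\in Z$ and $|\beta|<2r$, is linearly independent on $G$.*

*Proof.* Let $\Lambda$ be a non-trivial combination of such functionals, with coefficients $\gamma_{z,\beta}$. We allow complex points and coefficients, and first show that $\Lambda$ does not vanish on $E'$. For a univariate polynomial $f$,

$$\Lambda(f(\lambda_t))=\sum_{z}\sum_{a<2r}\Big[\sum_{|\beta|=a}\gamma_{z,\beta}\,(P_1^{\beta_1}\cdots P_d^{\beta_d})^t\Big]f^{(a)}(\lambda_t(z)).$$

A non-trivial exponential sum with $h$ distinct positive bases has at most $h-1$ real zeros. This follows from Rolle's theorem, applied to its real or imaginary part.

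Fix a pair $(z,a)$ whose bracket has a non-zero coefficient. The bracket vanishes for at most $Q+R-1$ values of $t$. Each $z'\neq z$ satisfies $\lambda_t(z')=\lambda_t(z)$ for at most $d-1$ values. Some $t\le Q+Rd$ avoids all of them.

For this $t$, Hermite interpolation gives $f$ of degree less than $2rR$ with $f^{(a)}(\lambda_t(z))=1$, and with all other derivatives of order less than $2r$ equal to zero on $\lambda_t(Z)$. Then $\Lambda(f(\lambda_t))\ne0$.

Normalize one coefficient of $\Lambda$ to be $1$. The functionals $\Lambda$ then form finitely many families, each with at most $kd+Q+R-1$ parameters: the grid values and the other coefficients. Let $K=Q+R+kd$. For fixed $\Lambda$, the equations

$$\Lambda(h_1)=\dots=\Lambda(h_K)=0$$

have codimension $K$ in the coefficients of $h_1,\dots,h_K\in E'$. By Proposition A.1, a generic real choice of the $h_i$ satisfies none of these systems. Let $G$ be their span. □

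**Theorem 6.2.** *For all $k,d,r,Q\ge1$, there is a cone $\mathcal K'=W'\cap\Sigma(U')$ with*

$$\dim W'\le Q+9rkd,$$

*described by a semidefinite matrix of order polynomial in $k,d,r,Q$, with the following property. Every system (12) whose prescribed function values $b_{i,0}$ are positive has a solution in $\operatorname{int}\mathcal K'$.*

*Proof.* Enlarge $V$ to $V'$ by adding $E'$ and the powers $\phi_j^a$ with $a\le rk$. Property (S) is preserved. Let $U'=\mathcal MV'^4$, with associated polynomial $\omega'$. Let $W'$ be spanned by $1$, $\omega'$, $G$ and the powers $\phi_j^a$ with $1\le a\le2rk$. Its dimension is at most

$$2+(Q+R+kd)+4rkd\ \le\ Q+9rkd.$$

Choose sets $T_j$ of $k$ elements that contain the values of $\phi_j$ at the nodes. Define $q_j$ and $Z$ as in Section 4.1. The nodes lie in $Z$. The polynomial $F=\sum_jq_j^{2r}$ belongs to $\mathcal K'$, and its derivatives of order less than $2r$ vanish at the nodes.

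By Proposition 6.1, some $g\in G$ satisfies (12) and equals $1$ at each point of $Z$ where no value is prescribed. In particular, $g>0$ on $Z$. Likewise, some $g'\in G$ agrees with $\omega'$ on all the functionals in (12). Fix $\eta>0$ such that $g-\eta g'>0$ on $Z$. For every $\rho$, the polynomial

$$p_\rho=g-\eta g'+\eta\,\omega'+\rho F\in W'$$

satisfies (12). We show that it lies in $\operatorname{int}\Sigma(U')$ for large $\rho$.

Let $L$ range over the compact set $D=\{L\in\Sigma(U')^\star:L(\omega')=1\}$. We always have $L(F)\ge0$.

Suppose that $L(F)=0$. Then $q_j^r\in\mathcal N$ for all $j$. If $q_j^a\in\mathcal N$ with $2\le a\le r$, then $L(q_j^{2a-2})=L(q_j^a\cdot q_j^{a-2})=0$. Descending on $a$ gives $q_j\in\mathcal N$. By Proposition 4.1 and the remark after it, $L$ agrees on $V'^2$ with a non-negative measure on $Z$. Hence $L(p_0)\ge\eta>0$.

On the compact subset of $D$ where $L(p_0)\le0$, the quantity $L(F)$ is therefore bounded away from zero. For large $\rho$, we obtain $L(p_\rho)>0$ on all of $D$. This means that $p_\rho\in\operatorname{int}\Sigma(U')$. □

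**Example 6.1.** Prescribing a positive value and an arbitrary gradient at each of $k$ nodes takes $Q=k(d+1)$ constraints, with $r=1$. One cone of dimension less than $10Q$ makes all these problems strictly feasible.

## 7 Conclusion

In any number of variables, data-independent strict feasibility is compatible with dimension $O(nd)$ and with a semidefinite description of polynomial size. The same cones give an exact relaxation for the recovery of every $n$-atomic measure. The leading constant in their dimension can be brought arbitrarily close to $2$, which is the best possible value.

Three questions remain open. The first is whether the matrix order can be made polynomial in $1/\epsilon$ as well. The second is whether short rational coefficients can be found deterministically in polynomial time. The third is whether the noise exponent of Section 4.4 can be made inverse polynomial in $n$ and $d$.

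## A Appendix

We use the fiber dimension theorem and three facts on degrees from [10]:

- The degrees of the irreducible components of a complex affine variety defined by $e$ equations of degree at most $D$ sum to at most $D^e$.
- The closure of a linear image of an irreducible variety has no larger degree.
- A proper irreducible variety of degree $\Delta$ lies in a hypersurface of degree at most $\Delta$.

**Proposition A.1.** *Let $f_1,\dots,f_e\in\mathbb Q[\tau,\theta]$ have degree at most $D$, where $\tau\in\mathbb C^\rho$ and $\theta\in\mathbb C^A$, and let $g\in\mathbb Q[\tau]$. Assume that, whenever $g(\tau)\ne0$, the set $\{\theta:f(\tau,\theta)=0\}$ is empty or has codimension greater than $\rho$. Then*

$$B=\{\theta:\ f(\tau,\theta)=0\text{ and }g(\tau)\ne0\text{ for some }\tau\}$$

*lies in a hypersurface of degree at most $D^e$. It contains no point whose coordinates are algebraically independent over $\mathbb Q$.*

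*Proof.* The set $I=\{f=0,\ g\ne0\}$ has dimension less than $A$. Its closure is a union of components of $\{f=0\}$. The facts above give the degree bound for its projection $B$. By elimination, the closure of $B$ is a proper subvariety defined over $\mathbb Q$, which gives the last claim. □

**Proposition A.2.** *Assumption 2.1 holds if the entries of $\theta$ are algebraically independent over $\mathbb Q$. For $0<\eta<1$, it also holds with probability at least $1-\eta$ if they are independent uniform integers of a suitable length $O(Rd\log R+\log(1/\eta))$.*

*Proof.* Consider $\nu$ distinct points of $\mathbb R^{d_i}$. Their *pattern* records, for each $j\le d_i$, the partition of the points into level sets of $x_j$, say with $a_j$ classes. It also records the partition into level sets of $\psi_i$, say with $a_0$ classes.

For a fixed pattern, the points are described by $\sum_{j\ge1}a_j$ parameters, one per coordinate class. We require different classes of the same coordinate to receive different values. This is a condition $g\neq0$, and it keeps the points distinct for complex parameters as well.

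*First part.* A violation gives a pattern with $\nu=R+1$ and with all $a_j\le n$, including $a_0$. There are at most $nd$ parameters. By Proposition 2.2, requiring $\psi_i$ to be constant on its classes imposes

$$\nu-a_0\ \ge\ R+1-n\ =\ nd+1$$

independent linear equations on $\theta$. Proposition A.1 applies.

*Second part.* In a violation, discard the points with $\gamma_z=0$ and scale one coefficient to $1$. This gives a pattern with $i=m$ and $1\le\nu\le R$. We include the remaining coefficients among the parameters and require them to be non-zero. The number of parameters is

$$\rho=\sum_{j=1}^da_j+\nu-1.$$

Fix these parameters. By Proposition 2.2, the linear map that sends $\theta$ to the values of $\psi_m,\chi_1,\dots,\chi_d,\chi_{d+m}$ at the $\nu$ points is onto. Codimensions can thus be computed in terms of these values.

The constancy of $\psi_m$ on its classes has codimension $\nu-a_0$. For $j\in\{1,\dots,d,d+m\}$, each class $C$ of $\phi_j$ contributes the equation

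$$\sum_{z\in C}\gamma_z\big(1+\chi_j(z)^2\big)=0.$$

These equations are non-constant. They involve pairwise disjoint sets of values, and none involves the values of $\psi_m$. The total codimension is therefore

$$(\nu-a_0)+a_0+\sum_{j=1}^da_j=\rho+1,$$

and Proposition A.1 applies again.

In total, there are at most $(m+R)(R+1)^{(R+1)(d+1)}$ patterns. Each uses at most $(R+1)(d+1)$ equations, of degree at most $2R+3$ in the parameters and $\theta$. Hence all violating vectors $\theta$ lie in one hypersurface of degree $2^{O(Rd\log R)}$, and none has algebraically independent entries. The probabilistic statement follows from the Schwartz–Zippel lemma [21]. □

*Remark.* By the Lindemann–Weierstrass theorem, one explicit choice for the entries of $\theta$ is $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, with successive primes under the square roots.
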